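# Broadcast Swarms Find the Soft-Voting Winner within a Polylogarithmic Factor of Its Shortest Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated inference, $N$ devices score $K$ class labels and must agree on one prediction. Disclosing every score gives the exact ensemble prediction, but it is expensive. Swarm methods such as Proof of Swarm disclose a little in each round, but they may agree on a different label. We show that exactness can be had at nearly the cost of verifying the answer.

Assume integer scores, reliable synchronous broadcast and unrestricted local computation. Fix any language in which a device can make statements about its own scores. We give a randomised protocol that always returns the soft-voting winner. If statements of $t$ words per device prove which label wins under a fixed tie-breaking order, its expected number of rounds is at most $t$ times a polylogarithm of $N$, $K$ and the score range. Each device sends three words per round, and nobody needs to know $t$. The result extends to medians and other rules with additive thresholds. It also holds with colluding Byzantine devices, provided that the honest statements settle the winner whatever the other scores are.

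We prove that a nearly logarithmic overhead is necessary for some languages. We also prove that the overhead can be nearly linear in $N$ if devices talk only to a server, or if the rule is merely monotone.

## 1 Introduction

Devices that personalise a federated model can disagree about a new sample. A standard remedy is *soft voting*, which adds their confidence scores and selects the label with the largest total [2]. Computing it directly requires every device to publish its whole output vector. This is costly when there are many labels, and it exposes a great deal about each local model.

Raza, Tran, Koehl and Li [1] proposed a lighter approach, Proof of Swarm (PoSw). Each device broadcasts one label and one confidence score per round. Devices that disagree with the leading label move down their own rankings. Their aims were to use every peer's confidence, to resolve ties and to finish quickly. They left collusion and the disclosure of scores as topics for further study.

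PoSw does not always return the ensemble prediction. If two devices hold $(0.51,0.49)$ and a third holds $(0,1)$, it selects the first label, although the totals are $1.02$ and $1.98$. On the other hand, exact winner determination needs $\Omega(NK)$ bits in the worst case, even with binary scores [4]. The useful question is therefore whether a swarm can be exact on all samples and fast on every sample that permits it.

We measure the difficulty of a sample by its shortest *proof*. This is the least that the devices would have to say about their own scores if someone who knew all the scores told them what to say. The obstacle is that a device does not know which of its statements the others need. Also, devices that speak simultaneously may all do the same work. We propose Certified Swarm (CeSw), in which each device draws its next statement from a distribution that maximises an entropy-like function.

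Our contributions are as follows. Scores lie in $\{0,\dots,M\}$, broadcast is reliable and synchronous, and local computation is not charged.

1. For every language, CeSw computes the soft-voting winner in at most $K$ rounds. If a strict winner has a proof of $t$ words per device, the expected number of rounds is $O(t\log N\log(NM)\log(NKM))$. With ties broken in a fixed order, the middle logarithm becomes $\log(NKM)$. The theorem covers all rules with additive thresholds. It allows Byzantine devices when the honest proof holds regardless of their scores (Theorem 1).
2. Without faults, a deterministic sequential version is within a polylogarithmic factor of the shortest proof in total traffic (Theorem 2). Both versions can match any given exact deterministic server protocol on every sample, up to such factors, even if its server receives advice about the input (Corollary 1).
3. For some languages, $\Omega(\log K/\log\log K)$ rounds are necessary although $t=1$ (Theorem 3).
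4. An overhead of $N/\operatorname{polylog}N$ is unavoidable for exact server protocols. It is also unavoidable for exact broadcast protocols under a certain monotone rule (Theorem 4).

Section 2 reviews earlier work. Section 3 gives the protocol and its analysis. Section 4 proves the lower bounds through two case studies. Section 5 compares the guarantees, Section 6 discusses security, privacy and limitations, and Section 7 concludes. The paper is theoretical and reports no experiments.

## 2 Background and Related Work

### 2.1 Federated Ensembles

The sum, product, minimum, maximum and median are classical rules for combining classifiers [2]. Dhasade et al. [3] study robust aggregation when a server receives complete probability vectors, some of them corrupted. PoSw [1] uses short messages instead. Its stated bound is $K(K-1)$ rounds, although the accompanying argument treats only one increase of the leading vote count. We adopt its communication pattern but do not use its analysis.

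### 2.2 Instance-Optimal Aggregation

The closest work is by Fagin, Lotem and Naor [5]. They compare an algorithm with the shortest proof on each input, and they maintain upper bounds on unseen scores. We use both ideas. Their sources are passive lists, read in sorted order or probed at named labels. With $N$ lists and unit access costs, their algorithms NRA and TA have optimality ratios $N$ and $N^2$ against their respective classes of competitors.

Cao and Wang [6] give a three-phase server protocol for sums. Shah and Yu [7] study competitive vote elicitation with next-best queries. Sui and Tang [8] compute shortest certificates for a related selection problem, and observe that entry queries cannot always find them cheaply. These works fix the type of query. We allow any language, and the devices choose what to say.

### 2.3 Prices and Covering

Nisan and Segal [9] show that communication which establishes an efficient outcome must reveal supporting prices. Our score ceilings play the role of those prices. Finding suitable ceilings is a covering problem, and the inner loop of Theorem 2 is a threshold form of Wolsey's greedy algorithm [10].

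Randomised parallel covering goes back to Berger, Rompel and Shor [11]. Dobzinski, Nisan and Oren [12] use simultaneous random demands to approximate matchings in few rounds. A potential that combines entropy with uncovered mass appears in online set cover [13]. Inequality (4) below is in the spirit of stability bounds for entropy-regularised online learning.

### 2.4 Communication Lower Bounds

Theorem 3 adapts the pointer-chasing argument of Nisan and Wigderson [14]. Theorem 4 embeds two-party set disjointness [15] at a random position, as in [12, 16]. Worst-case disjointness is already known to be expensive with a server [17]. We need hardness on inputs that have proofs of constant length per device.

## 3 Proposed Method

An example shows the difficulty. There are $N+1$ labels and all scores are 0 or 1. Every device accepts label $N+1$. Device $i$ rejects label $i$, and possibly many others. A short proof exists: device $i$ says that it accepts $N+1$ and rejects $i$.

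If the labels are shuffled, however, a device cannot tell which of its rejections matters. All devices might name the same unpopular label and eliminate only one candidate in that round. Here it is natural to name a random rejected label that is still a candidate. CeSw extends this choice to graded scores, and to statements that concern many labels at once.

### 3.1 Rules, Languages and Proofs

**Scores.** There are $N\ge2$ devices and $K\ge2$ labels. Device $i$ holds $p_i\in\{0,\dots,M\}^K$, for example a quantised softmax output. A *rule* consists of functions $G_c:\{0,\dots,M\}^N\to\{0,\dots,Q\}$, where $M,Q\ge1$. The combined score of label $c$ is $G_c(p_1(c),\dots,p_N(c))$. The *winner* is the smallest label with the largest combined score.

A rule has *additive thresholds* if, for every $c$ and $0\le\theta<Q$, there are nondecreasing maps $\varphi_{i,c,\theta}:\{0,\dots,M\}\to\{0,\dots,M\}$ and an integer $b_{c,\theta}\ge-1$ such that

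$$G_c(z)\le\theta\iff\sum_i\varphi_{i,c,\theta}(z_i)\le b_{c,\theta}.\tag{1}$$

Such a rule is monotone. For soft voting, take $Q=NM$, $\varphi(z)=z$ and $b=\theta$. This includes sums of weighted scores or of quantised logarithmic scores. For the $k$-th largest score, take $\varphi(z)=\mathbf 1[z>\theta]$ and $b=k-1$. This includes the minimum, maximum and median.

**Communication.** Put

$$W=\lceil\log_2(NK(M+1)(Q+1))\rceil,\quad J=\lceil\log_2(Q+1)\rceil,\quad R=1+\lceil12W\log_2(4N)\rceil.$$

A *word* has $W$ bits, enough for a label, a score and a flag. In a *round*, every device broadcasts three words, and all devices receive the same messages.

A fixed but unknown nonempty set $H$ of devices is honest. The others are faulty and may collude. They may see all inputs and all messages of the current round, but not future random choices.

**Languages.** A *statement* is a nonempty string $\sigma$ of $|\sigma|$ words. A *language* is any public assignment of a set $X_i(\sigma)\subseteq\{0,\dots,M\}^K$ to each device and statement. The statement is *true* for device $i$ if $p_i\in X_i(\sigma)$.

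In the *disclosure language*, a statement lists label–score pairs, one per word. Some of the pairs may be flagged as being the device's highest scores. Other languages can express bounds on groups of labels, compressed vectors, or membership in a family of models.

**Definition.** A *proof* for label $w$ consists of true statements $\sigma_i$, $i\in H$, with the following property. Label $w$ has strictly the largest combined score in every profile $(q_1,\dots,q_N)$ such that $q_i\in X_i(\sigma_i)$ for all $i\in H$. The *length* of the proof is $\max_i|\sigma_i|$, and its *total length* is $\sum_i|\sigma_i|$.

**Ties.** To handle ties, use the rule $\widetilde G_c=KG_c+K-c$. Its unique maximiser is the winner of $G$. It has additive thresholds, because $\widetilde G_c\le\theta$ means $G_c\le\lfloor(\theta-K+c)/K\rfloor$. This change replaces $Q+1$ by $K(Q+1)$, so $W$ at most doubles and $J$ becomes $O(W)$.

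**Claims.** A *claim* of device $i$ is a triple $(\sigma,\ell,\rho)$. It asserts that $\sigma$ is true and that $p_i(\ell)=\rho$, and it is *valid* if both assertions hold. We identify a claim with its *ceiling*

$$a(c)=\max\{q(c):q\in X_i(\sigma),\ q(\ell)=\rho\}.$$

A valid claim satisfies $a\ge p_i$. We also allow an empty claim, which is always valid and has ceiling $M$ everywhere. A missing, malformed or unsatisfiable claim is read as empty. Claims at *budget* $s$ are those with $|\sigma|\le s$, together with the empty claim. Each can be encoded in $s+1$ words.

### 3.2 Workflow

All devices maintain public vectors $u_i$, initially equal to $M$ everywhere, and put $U(c)=G_c(u_1(c),\dots,u_N(c))$. They also maintain a *pool* of unopened labels, which initially contains every label. Write $z_+=\max(z,0)$, and define

$$h(m,d)=m\ln(ed/m)\quad(0<m\le d),\qquad h(0,d)=0.$$

An *exchange* with budget $s$ and threshold $\theta$ proceeds as follows. We omit $\theta$ from the subscripts in (1).

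1. For each label in the pool, compute its *deficit* $d_c=\big(\sum_i\varphi_{i,c}(u_i(c))-b_c\big)_+$. Opened labels have deficit zero. The *leaders* are the $s$ pool labels with the largest deficits, with ties broken by label.

2. For a claim $a$ of device $i$, its *gain* at $c$ is $g_{i,c}(a)=\big(\varphi_{i,c}(u_i(c))-\varphi_{i,c}(a(c))\big)_+$. For a distribution $x$ over that device's valid claims at budget $s$, put
$$m_{i,c}(x,d)=\mathbb E_{a\sim x}\min(g_{i,c}(a),d_c),\qquad F_i(x,d)=\sum_c h(m_{i,c}(x,d),d_c).\tag{2}$$
Device $i$ finds a distribution $x_i$ that maximises $F_i(\cdot,d)$, and independently draws $a_i\sim x_i$.

3. Over $s$ rounds, each device broadcasts its claim and its scores for the leaders.

4. Everyone replaces $u_i$ by $\min(u_i,a_i)$. For each leader $c$, the entry $u_i(c)$ is then replaced by the minimum of itself and the announced score. Invalid announcements are ignored. The leaders are now *opened* and leave the pool.

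5. If the smallest maximiser of $U$ over all labels is opened, everyone outputs it and stops.

If at most $s$ labels remain, they are all leaders. The devices then simply open them, one per round, and stop.

CeSw runs *stages* with budgets $s=1,2,4,\dots$. A stage starts with $\mathrm{lo}=-1$ and $\mathrm{hi}=Q$. While $\mathrm{hi}-\mathrm{lo}>1$, it performs a *test*, which consists of $R$ exchanges at $\theta=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$. The test *succeeds* if all deficits are then zero, and in that case $\mathrm{hi}=\theta$. Otherwise $\mathrm{lo}=\theta$. A stage has between 1 and $J$ tests. The vectors $u_i$ and the pool are never reset.

### 3.3 Convergence

**Theorem 1.** *Fix any rule with additive thresholds and any language. In the model of Section 3.1, the following hold for every input and every strategy of the faulty devices.*

*(a) All honest devices stop within $K$ rounds with the same label. This label is the winner of some profile that agrees with the true one on $H$. In particular, it is the true winner if no device is faulty.*

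*(b) If $w$ has a proof of length $t$, the output is $w$, and the expected number of rounds is at most*

$$6tJR=O\big(t\,W\log N\log(Q+1)\big).$$

**Proof.**

*Step 1: correctness.* All honest devices hold the same public state. Each exchange opens as many labels as it uses rounds, and the stopping condition holds once the pool is empty. Hence at most $K$ rounds are used.

For honest $i$ we always have $u_i\ge p_i$, with equality at opened labels. Complete the honest profile by giving each faulty device its final vector $u_i$. In this profile every label $c$ has combined score at most $U(c)$, with equality for the output. The output is the smallest maximiser of $U$, so it is the winner. This proves (a). If $w$ has a proof, then $w$ wins every such completion, so the output is $w$.

*Step 2: the proof gives useful claims.* For $i\in H$, let $a_i^*$ be the claim $(\sigma_i,w,p_i(w))$. It is valid and is available at every budget $s\ge t$. For $i\notin H$, put $a_i^*\equiv M$. Define

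$$\theta^*=\max_{c\ne w}G_c(a_1^*(c),\dots,a_N^*(c)).$$

We show that $U(w)>\theta^*$ at all times. Fix $c\ne w$. For honest $i$, choose $q_i\in X_i(\sigma_i)$ with $q_i(w)=p_i(w)$ and $q_i(c)=a_i^*(c)$. For faulty $i$, choose $q_i(w)=0$ and $q_i(c)=M$. By the definition of a proof, $w$ strictly beats $c$ in this profile. Since $u_i(w)\ge q_i(w)$ for every $i$, the assertion follows.

*Step 3: an inequality for one device.* On $0\le m\le d$, the function $h$ is nondecreasing in each argument and concave in $m$, and $m\le h(m,d)\le d$. Maximising over $m$ gives

$$h(m,d)\le\lambda m+de^{-\lambda}\qquad(\lambda\in\mathbb R).\tag{3}$$

Put $v_i(x,d)=\sum_c m_{i,c}(x,d)$. This is the expected reduction in total deficit if device $i$ speaks alone. Keep the gains fixed. We show that, for every distribution $y$ over the same claims and every vector $0\le\tilde d\le d$,

$$F_i(y,\tilde d)+(\ln2)\,v_i(y,\tilde d)\le F_i(x_i,d)+v_i(x_i,\tilde d).\tag{4}$$

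Informally, if other devices make the sampled claim redundant, then the value of the best remaining distribution must fall.

Drop the index $i$. Labels with $m_c(y,d)=0$ for every $y$ contribute nothing to (4), so discard them. For the remaining labels, the maximiser $x$ has $m_c(x,d)>0$. This is because $\partial h/\partial m=\ln(d/m)$ is infinite at zero and finite elsewhere. Put $\lambda_c=\ln(d_c/m_c(x,d))\ge0$. Monotonicity and the first-order optimality of $x$ give

$$\sum_c\lambda_cm_c(y,\tilde d)\le\sum_c\lambda_cm_c(y,d)\le\sum_c\lambda_cm_c(x,d)=F(x,d)-v(x,d).\tag{5}$$

Since $(\tilde d_c/d_c)\min(g,d_c)\le\min(g,\tilde d_c)$ for $g\ge0$, we also have $\tilde d_ce^{-\lambda_c}\le m_c(x,\tilde d)$. Applying (3) with $\lambda=\lambda_c-\ln2$ therefore gives

$$h(m_c(y,\tilde d),\tilde d_c)+(\ln2)\,m_c(y,\tilde d)\le\lambda_cm_c(y,\tilde d)+2m_c(x,\tilde d).$$

Sum over $c$, and use (5) and $v(x,\tilde d)\le v(x,d)$. This proves (4).

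*Step 4: one exchange.* At the start of an exchange, define

$$\Phi=\sum_cd_c,\qquad\Psi=\sum_{i\in H}F_i(x_i,d),\qquad V=\sum_{i\in H}v_i(x_i,d),\qquad P=\Phi+\Psi.$$

Primes denote the quantities after the exchange, computed with the same $s$ and $\theta$ and with new maximisers $x_i'$. We show that, conditionally on the past,

$$\mathbb E[P'+(\ln2)V']\le P.\tag{6}$$

This is immediate if the exchange empties the pool. Otherwise, for $i\in H$ put

$$d^{(i)}_c=\Big(d_c-\sum_{j\in H,\,j<i}g_{j,c}(a_j)\Big)_+.$$

This is the deficit left after applying the claims of the earlier honest devices. It is independent of $a_i$. Applying $a_i$ next reduces the total by $\sum_c\min(g_{i,c}(a_i),d_c^{(i)})$. Faulty claims and openings can only reduce deficits further. Thus $d'\le d^{(i)}\le d$, and

$$\mathbb E[\Phi-\Phi']\ge\sum_{i\in H}\mathbb E\,v_i(x_i,d^{(i)}).\tag{7}$$

The set of valid claims is unchanged, and gains can only decrease. By monotonicity and (4), every outcome satisfies

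$$\begin{aligned}F_i'(x_i',d')+(\ln2)v_i'(x_i',d')&\le F_i(x_i',d^{(i)})+(\ln2)v_i(x_i',d^{(i)})\\&\le F_i(x_i,d)+v_i(x_i,d^{(i)}).\end{aligned}$$

The dependence of $x_i'$ on the messages does not matter, because (4) holds for all $y$. Summing over $H$, taking expectations and using (7) proves (6).

*Step 5: progress is available.* Suppose that $s\ge t$ and $\theta\ge\theta^*$, and that $w$ is not a leader. Then $d_w\le\Phi/2$, since either $w$ is opened or another label has at least its deficit.

For $c\ne w$, (1) gives $\sum_i\varphi_{i,c}(a_i^*(c))\le b_c$. Faulty devices have $u_i\le a_i^*$, so $\sum_{i\in H}g_{i,c}(a_i^*)\ge d_c$. This remains true if each gain is capped at $d_c$. Comparing $x_i$ with the point mass on $a_i^*$, and using $h(m,d)\ge m$, we obtain

$$\Psi\ge\sum_{i\in H}\sum_c\min(g_{i,c}(a_i^*),d_c)\ge\Phi-d_w\ge\Phi/2.\tag{8}$$

Now apply (3) to every term of $\Psi$, with $\lambda=\ln(4N)$. This gives

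$$\Psi\le V\ln(4N)+\Phi/4\le V\ln(4N)+\Psi/2.$$

Hence $P\le3\Psi\le6V\ln(4N)$. Equivalently,

$$(\ln2)V\ge\eta P,\qquad\eta=\frac1{6\log_2(4N)}.\tag{9}$$

*Step 6: one test.* Consider a test with $s\ge t$ and $\theta\ge\theta^*$. Let $P_r$ be the potential after $r$ exchanges. Let $I_r=0$ if $w$ is a leader in that state, and $I_r=1$ otherwise. Once the protocol stops, set $P_r=0$ and $I_r=1$. By (6) and (9), the process

$$(1+\eta)^{I_1+\dots+I_r}P_r$$

is a supermartingale. A leader is opened in the next exchange, so at most one of $I_1,\dots,I_R$ is zero.

Initially $\Phi\le NK(M+1)$, and so $P_0\le(N+1)NK(M+1)$. Also $(1+\eta)^{R-1}\ge2^{\eta(R-1)}\ge2^{2W}$. If the test fails without the protocol stopping, then $P_R\ge1$, because deficits are integers. Conditionally on any past, this has probability at most

$$\mathbb EP_R\le\frac{N+1}{NK(M+1)(Q+1)^2}\le\frac1{4J}.$$

*Step 7: the stages.* In a stage with $s\ge t$, with probability at least $3/4$ no test with $\theta\ge\theta^*$ fails. On that event, suppose the stage runs to its end. Then $\mathrm{lo}<\theta^*$, so $\mathrm{hi}=\mathrm{lo}+1\le\theta^*$. Every pool label has $U(c)\le\mathrm{hi}$, so Step 2 shows that $w$ has been opened.

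An opened label $c\ne w$ has $u_i(c)\le a_i^*(c)$ for all $i$, and hence $U(c)\le\theta^*$. Thus $w$ is opened and is the unique maximiser of $U$, and the protocol stops.

A stage takes at most $sJR$ rounds. Let $s_0<2t$ be the first budget that is at least $t$. The expected number of rounds is at most

$$JR\Big(s_0+\sum_{j\ge0}4^{-j}2^js_0\Big)=3s_0JR\le6tJR.\qquad\blacksquare$$

If devices may speak in turn, randomness is unnecessary and total traffic can be bounded as well.

**Theorem 2.** *Suppose no device is faulty. For every rule with additive thresholds and every language, there is a deterministic sequential broadcast protocol that always returns the winner. On an input with a proof of total length $T$, it uses $O(TJW)$ words in total.*

**Proof.** Statements are nonempty, so $T\ge N$. Use budgets $s=N,2N,4N,\dots$, and replace the $R$ exchanges of a test by $3W$ *passes*.

Let $\Phi$ be the total deficit at the start of a pass. First open one pool label of largest deficit. Then, if $\Phi>0$, the devices take turns. A device keeps speaking as long as it has a valid claim $(\sigma,\ell,\rho)$ that reduces the current total deficit by at least $|\sigma|\Phi/(4s)$. It then sends an end marker. The stopping condition is checked after each pass.

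The statements in a pass have total length at most $4s$, so a pass costs $O(s)$ words. Correctness and termination follow as in Step 1.

Suppose that $s\ge T$ and $\theta\ge\theta^*$. At the end of device $i$'s turn, its claim $a_i^*$ would reduce the deficit by less than $|\sigma_i|\Phi/(4s)$. This potential reduction can only decrease later. The middle inequality of (8), which holds in every state, therefore gives $\Phi'-d_w'\le\Phi/4$ at the end of the pass. Also $d_w'\le\Phi/2$, since $w$ is either opened or had no larger deficit than the label just opened. Hence $\Phi'\le3\Phi/4$.

Initially $\Phi<2^W$, so the test succeeds after $3W$ passes. As in Step 7, the protocol stops by the end of the first stage with $s\ge T$. Summing the costs $O(sJW)$ over the stages proves the bound. $\blacksquare$

In a *server protocol*, each device has a private two-way link to a server. What it sends depends only on its own scores, any coins, and its conversation on that link. Bits in both directions are counted. The algorithms of [5, 6] can be run in this way.

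**Corollary 1.** *Suppose the rule has additive thresholds and no device is faulty. Let $\Pi$ be a deterministic server protocol. Its server may receive arbitrary advice and may give up, but it never outputs a label other than the winner. There is a language, depending only on $\Pi$, with the following property.*

*If some advice makes $\Pi$ succeed on an input with at most $t\ge1$ words per link, then CeSw with the rule $\widetilde G$ takes $O(tW^2\log N)$ expected rounds on that input. If $\Pi$ uses $T$ words in total, the protocol of Theorem 2 uses $O((T+N)W^2)$ words.*

**Proof.** Encode conversations as statements, with constant-factor overhead. Let $X_i(\sigma)$ contain the vectors with which device $i$ would give the replies recorded in $\sigma$. Replacing the inputs by any members of these sets leaves a successful run unchanged. Its output is therefore the winner throughout their product, so the conversations form a proof for $\widetilde G$. Apply Theorems 1 and 2. $\blacksquare$

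One extra word per statement can select among $2^W$ languages. A single run of CeSw can thus compete with the best of $2^W$ such protocols on each sample.

## 4 Case Studies

We now study two families of inputs with very short proofs. All devices are honest. A protocol is *exact* if, on every input, it halts with probability one and never returns a label other than the winner.

### 4.1 Case Study 1: When the Proof Must Be Found Step by Step

**Theorem 3.** *For every sufficiently large $D$, consider soft voting with $N=D$, $K=D^{5D}$ and $M=1$. There are a language and a distribution on inputs such that every input in its support has a proof of length 1, but every randomised protocol finds the winner within $D-1$ rounds with probability $o(1)$.*

*Consequently, every exact protocol needs $\Omega(\log K/\log\log K)$ expected rounds on some such input.*

**Proof.** Put $B=D^5$, and identify labels with strings in $[B]^D$. Device $j$ holds an independent uniformly random table $\tau_j:[B]^{j-1}\to[B]$. It gives $c$ score 1 exactly when $c_j=\tau_j(c_1,\dots,c_{j-1})$. Exactly one label $w$ has total $D$, namely the one with $w_j=\tau_j(w_1,\dots,w_{j-1})$ for all $j$.

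Let the one-word statement $\ell$ mean that the device's vector comes from such a table and gives $\ell$ score 1. If every device says $w$, these statements form a proof.

Fix the protocol's coins. After round $r$, let device $r$ also broadcast $w_r$. It can compute this from its table and the earlier broadcasts. Let $T_r$ be the resulting transcript. Conditioned on any prefix of a broadcast transcript, the tables remain independent.

For $0\le r<D$, let $\delta_r$ be the expected total variation distance between the law of $w_{r+1}$ given $T_r$ and the uniform law. Then $\delta_0=0$.

For $r\ge1$, let $Z$ consist of $T_{r-1}$ and the round-$r$ message of device $r+1$. This device contributes at most $3WD$ bits to $Z$. The chain rule and conditional independence give $I(\tau_{r+1};Z)\le3WD$.

For $k\in[B]$, let $\Delta_k(Z)$ be the distance from uniform of the entry $\tau_{r+1}(w_1,\dots,w_{r-1},k)$, given $Z$. Relative entropy from a product law is at least the sum of the relative entropies of its coordinates. Applying this for each value of $Z$, followed by Pinsker's and Jensen's inequalities, gives

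$$\mathbb E\,\frac1B\sum_k\Delta_k(Z)\le\sqrt{3WD/B}.$$

The rest of $T_r$ is determined by $Z$ and the other tables. Therefore $\delta_r=\mathbb E\,\Delta_{w_r}(Z)$. Moreover, $w_r$ has the same law given $Z$ as given $T_{r-1}$. Since $0\le\Delta_k\le1$,

$$\delta_r\le\delta_{r-1}+\sqrt{3WD/B}.$$

Here $W=O(D\log D)$, so $\delta_{D-1}=O(\sqrt{\log D/D})$. Given $T_{D-1}$, the table of device 1 is independent of $w_D$. Its output is thus correct with probability at most $1/B+\delta_{D-1}=o(1)$. Finally, $D=\Theta(\log K/\log\log K)$. $\blacksquare$

On this family, Theorem 1 gives $O(\log K\,(\log\log K)^2)$ expected rounds. The two bounds agree up to powers of $\log\log K$.

### 4.2 Case Study 2: When Broadcast or Additivity Is Missing

We use Razborov's theorem [15] in the following form. Alice and Bob hold $n$-element subsets of $[4n]$ that are either disjoint or have exactly one common element. Deciding which case holds, with error at most $1/3$, requires $\Omega(n)$ bits even with public coins.

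**Theorem 4.** *Let $M=1$. In each setting below, for infinitely many $N$ and some $K\le N$, every exact protocol uses $\Omega(N^2/\log^3N)$ expected bits on some input that has a disclosure proof of length at most 3.*

*(a) Server protocols for soft voting.*

*(b) Broadcast protocols for the monotone rule $G_c(z)=\min_j\max(z_{2j-1},z_{2j})$.*

**Proof.** Take $n$ large, $K=4n+1$ and $L=\lceil8n\ln(4n)\rceil$. A *hard pair* is a uniformly random pair of $n$-element subsets of $[4n]$ with exactly one common element. For $Y\subseteq[4n]$, let $\chi_Y$ be the score vector that is 0 on $Y$ and 1 elsewhere. We build $L$ *units*.

- In (a), $N=L$ and unit $j$ is device $j$. Draw a uniform $n$-element set $A$. Given $A$, draw the sets $Y_j$ independently so that each $(A,Y_j)$ is a hard pair. Device $j$ holds $\chi_{Y_j}$.
- In (b), $N=2L$. Draw independent hard pairs $(A_j,Y_j)$. Unit $j$ consists of devices $2j-1$ and $2j$, which hold $\chi_{A_j}$ and $\chi_{Y_j}$.

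Let $z_j$ be the common element of the $j$-th pair.

*Short proofs.* Each device of unit $j$ discloses its scores at $K$ and $z_j$. In (a), it also discloses its score at a uniformly chosen element of $Y_j\setminus A$. Conditioning on $A$ in (a), each unit independently names any given $c\in[4n]$ with probability at least $1/(4n)$. So all these labels are named, except with probability at most $4ne^{-L/(4n)}\le1/(4n)$. When they are all named, the statements prove that $K$ wins.

*What an exact protocol reveals.* Suppose the expected traffic is at most $C$ on every input with such a proof. By Markov's inequality, with probability at least $1/2$ the proof exists and the traffic is at most $4C$.

Treat all coins as public. Let $Z_i$ be the set of labels that have score 0 in every vector consistent with the behaviour of device $i$. It is determined by the coins and by the device's conversation in (a), or by the coins and the transcript in (b). It is always contained in the device's true set of zeros.

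When the output is $K$, every $c\in[4n]$ must lie in some $Z_j$ in (a), or in some $Z_{2j-1}\cap Z_{2j}$ in (b). Otherwise a profile producing the same run would give $c<K$ the largest possible combined score, and $K$ would not be its winner.

Call unit $j$ *successful* if $Z_j\cap A\ne\varnothing$ in (a), or if $Z_{2j-1}\cap Z_{2j}\ne\varnothing$ in (b). This intersection can contain only $z_j$. Hence at least $n$ units are successful when the output is $K$. If the total traffic is at most $4C$, at most $n/2$ units have traffic above $8C/n$. A uniformly random unit is therefore successful, with traffic at most $8C/n$, with probability at least $\varepsilon=n/(4L)$.

*The reduction.* Alice and Bob apply a public random permutation to their sets, and choose a public random unit $j$.

In (a), Alice uses her set as $A$. She plays the server and all devices other than $j$, sampling their inputs herself, while Bob plays device $j$. In (b), they play the two devices of unit $j$, and sample all other inputs with public coins. In both cases only the traffic of unit $j$ has to pass between them. They abort if it exceeds $8C/n$.

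They report an intersection if the run finishes and unit $j$ is successful, which Alice can check. This never happens for disjoint sets. For intersecting sets the simulated input has exactly the distribution above, so it happens with probability at least $\varepsilon$.

Repeating $\lceil2/\varepsilon\rceil$ times solves disjointness with error below $1/3$, using $O((C/n+1)\log n)$ bits. Therefore $C=\Omega(n^2/\log n)=\Omega(N^2/\log^3N)$. $\blacksquare$

On the inputs in (a) that have these proofs, CeSw takes $O(\log^3N)$ expected rounds. In contrast, an exact method in which each device exchanges only $O(1)$ words per round with a server needs $\Omega(N/\log^4N)$ expected rounds on one of them. In particular, telling the devices only the current leading label cannot give the guarantee of Theorem 1.

## 5 Comparison

Table 1 compares the per-input guarantees. A *wild guess* in [5] is a probe of a label that has not yet appeared under sorted access.

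**Table 1.** Guarantees relative to the shortest proof.

| Method | Output | Proofs compared with | Overhead |
|---|---|---|---|
| PoSw [1] | May differ from soft voting | None | No guarantee |
| NRA [5] | A maximiser, for any monotone rule | Sorted access | $N$, in accesses |
| TA [5] | A maximiser, for any monotone rule | Sorted and random access, no wild guesses | $N^2$, in accesses |
| Theorem 1 | The winner, for additive thresholds | Any fixed language | $O(JW\log N)$, in expected rounds |
| Theorem 2 | The winner, for additive thresholds | Any fixed language | $O(JW)$, in words |

Our setting differs from that of [5]. We use active devices with broadcast, we restrict the rule, and we require a proof to settle ties. Theorem 4 shows that neither broadcast nor the restriction on the rule can simply be dropped.

The requirement on ties is also needed. Let two devices hold the indicator vectors of a hard pair. One disclosed score from each shows that their common element is *a* maximiser of the sum. Yet finding it takes $\Omega(K)$ bits by Razborov's theorem.

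## 6 Further Discussions

Theorem 1 addresses the collusion concern raised in [1]. Faulty devices can obtain only an outcome that some choice of their score vectors would produce. Under soft voting with $f$ faulty devices, a disclosure proof for $w$ exists exactly when its honest total exceeds every other honest total by more than $fM$. In that case the coalition can neither change the output nor break the bound on expected rounds. We assume reliable broadcast and do not count the cost of implementing it. Each device receives all $N$ messages of a round.

In the disclosure language, the expected number of scores that a device explicitly publishes is within a polylogarithmic factor of the shortest proof length. This limits disclosure, but it is not differential privacy. The choice of which scores to publish also carries information.

The results concern communication only. For an arbitrary language, computing ceilings and maximising (2) may be intractable. The bound in Theorem 1(b) improves on $K$ rounds only for large label sets. Our benchmark consists of exact proofs whose statements have fixed meanings, so we make no comparison with protocols that may err. The best power of the logarithm for general $N$, $K$ and $M$ remains open.

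## 7 Conclusions

With reliable broadcast and unrestricted local computation, a swarm can find the exact ensemble prediction almost as quickly as it could present a proof of it. This holds for every language of statements about individual devices and every rule with additive thresholds, with ties settled in a fixed order. It also holds under collusion when the honest statements determine the winner. Some nearly logarithmic overhead is unavoidable, and without broadcast or additivity the overhead can be nearly linear in the number of devices.
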